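# Deciding Concatenations of Locally Testable Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether one can decide if a regular language is a concatenation of locally testable languages, when neither the number of factors nor the window length is given. We first show that, if a deterministic automaton of size $m$ accepts such a concatenation, then a window of length $2^{2^{O(m^2\log m)}}$ suffices. The same holds for strictly locally testable factors, and a doubly exponential window is necessary in both cases. We then determine the exact complexity. Membership in the class $CLTS$ of concatenations of strictly locally testable languages is 2-NEXPTIME-complete, and membership in the class $CLT$ of concatenations of locally testable languages is 2-EXPSPACE-complete. The lower bounds hold over a fixed alphabet.

## 1 Introduction

A language is locally testable if membership depends only on what is seen through a sliding window of some fixed length $k$ [MP71]. Kobayashi and Yokomori [KY94] introduced the classes $CLT$ and $CLTS$ of concatenations of locally testable and of strictly locally testable languages. They proved that the subclasses $CLT^{\le k}$ and $CLTS^{\le k}$, with window at most $k$, are identifiable in the limit from positive data. They also showed that a particular locally testable language lies outside $CLTS$. This suggests two questions. Given a deterministic finite automaton (DFA), can we tell whether its language is in $CLT$ or $CLTS$? If it is, how large must $k$ be?

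For neighbouring classes, membership is well understood. It is in polynomial time for the locally testable [KMM91] and the strictly locally testable languages [Car00], and it is PSPACE-complete for the noncounting languages [CH91]. Finite unions of members of $CLT$ form level 3/2 of the dot-depth hierarchy, which is decidable in nondeterministic logarithmic space [GS08]. Among decomposition problems, it is PSPACE-complete whether a DFA language is a nontrivial concatenation of arbitrary languages [MNS10], and EXPSPACE-complete whether a DFA is an intersection of smaller ones [DOS+26].

For a *given* $k$, membership in $CLT^{\le k}$ is decidable, as a special case of [Has83]. Bounds on $k$, called delay theorems, are known for semigroup varieties [Str85] and for separation by one locally testable language [PRZ14]. They do not apply directly here, since the factors of a concatenation must also agree on where each string is cut. We know of no earlier proof that $CLT$ or $CLTS$ is decidable.

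This paper shows that both classes are decidable, and that both are provably much harder than the neighbouring classes above. Section 2 fixes notation. Section 3 proves a delay theorem for concatenations. Section 4 shows that $CLTS$ is 2-NEXPTIME-complete, that $CLT$ is 2-EXPSPACE-complete, and that the doubly exponential window cannot be avoided.

## 2 Concatenations and Their Widths

Let $\Sigma$ be a finite alphabet and $\lambda$ the null string. The *positions* of a string $w$ are the gaps $0,\ldots,|w|$, and $w[x,y]$ is the substring between positions $x$ and $y$. The *size* of a DFA is its number of states plus its number of letters.

For $k\ge2$, let $F_k(w)$ be the set of substrings of length $k$ of $\vdash^{k-1}w\dashv^{k-1}$, where $\vdash$ and $\dashv$ are new letters. A language $X\subseteq\Sigma^+$ has *width $k$* iff membership of $w$ in $X$ depends only on $F_k(w)$. It has *strict width $k$* iff $X=\{w\mid F_k(w)\subseteq C\}$ for some set $C$. Both properties persist when $k$ is increased.

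A (strictly) $k$-testable language in the sense of [MP71] and [KY94] has (strict) width $k+2$. Conversely, a language of (strict) width $k$ is (strictly) $k$-testable. Thus the classes $LT$ and $LTS$ of [KY94] consist of the languages having some width and some strict width, respectively. Their closures under concatenation are $CLT$ and $CLTS$. As in [KY94], the factors do not contain $\lambda$.

We call an injective morphism a *coding* iff, in the image of any string, the two letters adjacent to a position determine whether that position separates the images of two letters. The following facts are standard (cf. [MP71], [dLR80]).

**Lemma 1** **(1)** $X\subseteq\Sigma^+$ has strict width $k$ iff $uvw,\,u'vw'\in X$ and $|v|=k-1$ imply $uvw'\in X$. We say that $uvw'$ is obtained by *splicing*.

**(2)** Inverse images under non-erasing morphisms preserve width $k$ and strict width $k$. Images under codings preserve $LT$ and $LTS$.

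**(3)** $LT$ is closed under union. The union of two languages in $LTS$ is in $LTS$ if one of them is finite or if they use disjoint alphabets.

**Example 1** Let $M=ca^*c\cup da^*d$. By splicing, a subset of $M$ of strict width $k$ cannot contain both $ca^kc$ and $da^kd$. Such a subset must therefore make a choice, which can serve as a truth value. Next let $M'=a^*ca^*$. Since $F_k(a^kca^k)=F_k(a^kca^kca^k)$, no subset of $M'$ of width $k$ contains $a^kca^k$. The obstacle here is that one long substring occurs twice. These two effects underlie our lower bounds for $CLTS$ and $CLT$, respectively. □

## 3 A Bound on the Width

### 3.1 Definitions

In this section we fix a non-empty language $L\subseteq\Sigma^+$, accepted by a DFA of size $m$, and a number $n$ of factors. Since $L$ contains a string shorter than $m$, we may assume $n<m$.

Let $S$ be the transition semigroup of the DFA with a new identity adjoined, and let $\alpha:\Sigma^*\to S$ be the natural morphism. Then $\alpha(w)=1$ only for $w=\lambda$. As in the Schützenberger product [Str81], we record all ways of cutting a string:

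$$\beta(w)=\{(\alpha(w_1),\ldots,\alpha(w_n))\mid w=w_1\cdots w_n,\ w_i\in\Sigma^*\}.$$

The value $\beta(w)$ determines $\alpha(w)$, and $\beta(u)$ and $\beta(v)$ determine $\beta(uv)$. Hence $\beta$ is a morphism onto a monoid $T$ with $|T|\le2^{|S|^n}$. We put

$$N=|T|+|\Sigma|\le 2^{2^{O(m^2\log m)}}.$$

If $\beta(u)=\beta(u')$, then any cuts of $u$, at most $n-1$ in number, can be *copied* to $u'$. This means that $u'$ can be cut so that corresponding parts have equal $\alpha$-values.

For each $t\in T$, fix a string $\hat t$ with $\beta(\hat t)=t$. Let $E$ be the set of idempotents of $\beta(\Sigma^+)$. For each $e\in E$ we introduce a new letter $[e]$, to which $\alpha$ and $\beta$ give the same values as to $\hat e$. We write $\langle e\rangle$ for $\hat e[e]\hat e$. A *template* is a string

$$\tau=u_0[e_1]u_1\cdots[e_r]u_r\qquad(r\ge0,\ u_j\in\Sigma^*).$$

Its *links* are the initial link $(\vdash,\alpha(u_0),e_1)$, the inner links $(e_j,\beta(u_j),e_{j+1})$ for $0<j<r$, and the final link $(e_r,\alpha(u_r),\dashv)$. If $r=0$, the only link is $(\vdash,\alpha(u_0),\dashv)$. Links are modelled on the blocks of [PRZ14].

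A set of templates is *testable* iff membership depends only on the set of links. It is *strictly testable* iff it consists of all templates whose links belong to some given set. A template is *saturated* iff $\beta(u_{j-1})e_j=\beta(u_{j-1})$ and $e_j\beta(u_j)=\beta(u_j)$ for $1\le j\le r$. By $\hat L$ we denote the set of saturated templates $\tau$ with $\alpha(\tau)\in\alpha(L)$.

### 3.2 Local Insertion of Idempotents

We will turn strings into templates by inserting idempotents at locally chosen positions. The insertions of [PRZ14] preserve the value of the whole string. In order to copy cuts, we must preserve the values of substrings as well. For this we use Krieger's marker method [Kri82], with a colour reduction in the manner of [CV86]. Markers were combined with pumping in a finite monoid in [ST15], for a different problem.

Suppose that some positions of $w$, called *sites*, carry labels from $E$. Then $w\langle x,x']$ denotes $w[x,x']$ with $\langle e\rangle$ inserted at each site in $(x,x']$, where $e$ is the label of that site.

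**Lemma 2** There are an integer $R=N^{O(1)}$ and a rule selecting labelled sites in $[R,|w|-R]$, for every string $w$, with the following properties.

**(1)** Whether $x$ is a site, and its label, depend only on $w[x-R,x+R]$.

**(2)** Any $R$ consecutive positions in $[R,|w|-R]$ include a site.

**(3)** If each of $x,x'$ is a site or an end of $w$, and $x'-x\ge R$, then $\beta(w\langle x,x'])=\beta(w[x,x'])$.

**Proof**

We define the rule on two-sided infinite strings $w$. The sites of a finite string are then the sites of any infinite extension which lie in $[R,|w|-R]$. For Lyndon words and the theorem of Fine and Wilf, see [Lot83].

A position $x$ is a *periodic site* with *root* $v$ iff $v$ is a Lyndon word, $|v|\le N$, and $v^{3N}$ both precedes and follows $x$. Its label is the idempotent power of $\beta(v)$. We claim:

$(*)$ If $x,y$ are periodic sites with roots $v,v'$ and $|x-y|\le N|v|$, then $v=v'$ and $|v|$ divides $x-y$.

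Indeed, $w[y,y+2N]$ has periods $|v|$ and $|v'|$. By the theorem of Fine and Wilf, it has their greatest common divisor as a period. Since $v$ and $v'$ are primitive, they have the same length and are conjugate. Being Lyndon words, they are equal, and primitivity aligns their occurrences. In particular, the root of a periodic site is unique.

Put $H=7N^2$, and let $\mathrm{id}(x)$ be $w[x,x+H]$ read as a number in base $|\Sigma|$. Let $p_x$ be the least prime dividing none of the non-zero numbers $\mathrm{id}(x)-\mathrm{id}(y)$ with $|x-y|\le N$. These numbers have at most $2NH\log_2|\Sigma|$ prime divisors in total, so $p_x=N^{O(1)}$. The *colour* of $x$ is $(p_x,\ \mathrm{id}(x)\bmod p_x)$.

We go through the $N^{O(1)}$ colours in a fixed order. At the turn of a colour, we *mark* every position of that colour whose distance from all previously marked positions exceeds $N$. In the end, every position is within distance $N$ of a marked one.

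Suppose that $x<y\le x+N$ are both marked. Then they have the same colour, and hence $\mathrm{id}(x)=\mathrm{id}(y)$. So $w[x,x+H]$ has a period at most $N$, and therefore contains $v^{6N}$ for a Lyndon word $v$ with $|v|\le N$. Thus $[x,x+H]$ contains a periodic site.

Call a marked position $x$ *isolated* iff no periodic site is within distance $2H$ of it. By the preceding paragraph, no other marked position is then within distance $N$. Two of the $N+1$ prefixes of $w[x,x+N]$ have the same $\beta$-value. Hence there are $y\in(x,x+N]$ and $e\in E$ with $\beta(w[x,y])e=\beta(w[x,y])$. We choose them as a function of $w[x,x+N]$, and declare $y$ to be a site with label $e$ and *support* $[x,y]$. The support contains no other site.

All these decisions depend on a neighbourhood of radius $N^{O(1)}$, and every position is within distance $N+2H$ of a site. Therefore (1) and (2) hold for some $R=N^{O(1)}$ with $R\ge2N^2$.

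To prove (3), we delete the inserted strings one at a time. If $y\in(x,x']$ is a non-periodic site, its support lies in $[x,x']$ and contains no other insertion. Deleting $\langle e\rangle$ at $y$ therefore preserves the value.

Now let $y$ be a periodic site with root $v$ and label $e$. One of the intervals $[y-N|v|,y]$ and $[y,y+N|v|]$ lies in $[x,x']$, and it spells $v^N$. It contains no non-periodic site. By $(*)$, all its sites have label $e$ and lie at ends of copies of $v$. Since $e$ commutes with $\beta(v)$ and $\beta(v)^Ne=\beta(v)^N$, the deletion again preserves the value. □

### 3.3 A Delay Theorem

**Theorem 1** The following are equivalent. They are also equivalent when the words in parentheses are included.

**(a)** $L$ is a concatenation of $n$ (strictly) locally testable languages.

**(b)** There are (strictly) testable sets $Z_1,\ldots,Z_n$ of non-null templates such that $\alpha(Z_1\cdots Z_n)\subseteq\alpha(L)$ and $\hat L\subseteq Z_1\cdots Z_n$.

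**(c)** $L$ is a concatenation of $n$ languages of (strict) width $20R$.

**Proof**

Clearly (c) implies (a).

*(a) implies (b).* Let $L=X_1\cdots X_n$, where each $X_i$ has (strict) width $K$, and put $z_e=\hat e^{\,K}$. Consider a template $\tau=u_0[e_1]\cdots[e_r]u_r$, and let $t_j=\beta(u_j)$. A *realization* of $\tau$ is a string $u_0'z_{e_1}u_1'\cdots z_{e_r}u_r'$ over $\Sigma$ such that

$$\alpha(u'_0)=\alpha(u_0),\qquad \alpha(u'_r)=\alpha(u_r),\qquad u'_j\in\hat e_j^{\,*}\,\hat t_j\,\hat e_{j+1}^{\,*}\quad(0<j<r).$$

It has the same $\alpha$-value as $\tau$. Let $Z_i$ be the set of templates having a realization in $X_i$. These templates are non-null, and $\alpha(Z_1\cdots Z_n)\subseteq\alpha(L)$.

Since $|z_e|\ge K$, the set $F_K$ of a realization is a union of contributions, one from each link. An inner link contributes the substrings of length $K$ of $z_{e_j}u'_jz_{e_{j+1}}$, and this set depends only on the link. Two templates with the same links can be realized with the same first and last strings $u'_0,u'_r$, and then with the same $F_K$. So $Z_i$ is testable. In the strict case, $\tau\in Z_i$ iff each link of $\tau$ can be realized with a contribution permitted by $X_i$. So $Z_i$ is strictly testable.

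Let $\tau\in\hat L$. The string $w=\hat t_0z_{e_1}^n\hat t_1\cdots z_{e_r}^n\hat t_r$ is in $L$, so $w=x_1\cdots x_n$ with $x_i\in X_i$. In each $z_{e_j}^n$, choose a copy of $z_{e_j}$ with no cut in its interior. This gives $w=u'_0z_{e_1}u'_1\cdots z_{e_r}u'_r$, with every cut in some $u'_j$. By saturation, $\beta(u'_j)=\beta(u_j)$. Copying the cuts from each $u'_j$ to $u_j$, we obtain $\tau=\tau_1\cdots\tau_n$, where $x_i$ is a realization of $\tau_i$. Hence $\tau\in Z_1\cdots Z_n$.

*(b) implies (c).* Call a string $y$ *long* iff $|y|\ge11R$. In that case, let $a$ and $b$ be its first and last sites in $[4R,|y|-4R]$. Then $a<5R$ and $b>|y|-5R$. A template *matches* a long string $y$ iff it has the form $\tau'\,y\langle a,b]\,\tau''$, where

$$\alpha(\tau')=\alpha(y[0,a]),\qquad\alpha(\tau'')=\alpha(y[b,|y|]),$$

and $\tau'$ ends with $\langle e\rangle$ for the label $e$ of $a$. A template matches any other string iff their $\alpha$-values are equal. By Lemma 2(3), matching always implies equal $\alpha$-values.

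Let $X_i$ be the set of strings matched by some template in $Z_i$. Then $\lambda\notin X_i$ and $X_1\cdots X_n\subseteq L$.

We show that $X_i$ has (strict) width $k=20R$. The links of $\tau'\,y\langle a,b]\,\tau''$ are of three kinds:

- those completed inside $\tau'$;
- those determined by $\tau''$ and the label of $b$;
- a link $(e,\ e\beta(y[x,x'])e',\ e')$ for each pair of consecutive sites $x<x'$ in $[4R,|y|-4R]$, with labels $e,e'$.

The links of the third kind can be read from the substrings $y[x-4R,x'+4R]$, which have length at most $9R$. So their set is determined by $F_k(y)$. Further, $F_k(y)$ determines $y$ if $y$ is not long. Otherwise it determines $y[0,a]$, $y[b,|y|]$ and the labels of $a$ and $b$. Hence, if $y\in X_i$ is long and $F_k(y')=F_k(y)$, the same $\tau',\tau''$ give a template matching $y'$ with the same links. Thus $y'\in X_i$.

In the strict case, let $uvw,\,u'vw'\in X_i$ with $|v|=k-1$. Choose a site of $v$ in $[9R,10R)$, and splice the two matching templates at the letter $[e]$ inserted there. The result matches $uvw'$, and each of its links occurs in one of the two templates. So $uvw'\in X_i$, and Lemma 1(1) applies.

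It remains to show that each $w\in L$ is in $X_1\cdots X_n$. The template $\tau=w\langle0,|w|]$ is saturated and has the same value as $w$. So $\tau=\tau_1\cdots\tau_n$ with $\tau_i\in Z_i$. By Lemma 2(2), we can divide $w$ at sites into *blocks* of length less than $3R$, each of length at least $R$ unless $|w|<R$. Each block has the same $\beta$-value as the corresponding part of $\tau$. We copy the cuts block by block, and obtain $w=y_1\cdots y_n$ with $\alpha(y_i)=\alpha(\tau_i)$.

We claim that $\tau_i$ matches $y_i$. This is clear unless $y_i=w[c,c']$ is long. In that case there are block boundaries $x\in[c,c+3R]$ and $x'\in[c'-3R,c']$ such that

$$\tau_i=\sigma'\,w\langle x,x']\,\sigma'',\qquad\alpha(\sigma')=\alpha(w[c,x]),\qquad\alpha(\sigma'')=\alpha(w[x',c']).$$

The sites of $y_i$ correspond to the sites of $w$ in $[c+R,c'-R]$. Let $a,b$ be defined for $y_i$ as above. Then $c+a\ge x+R$ and $c+b\le x'-R$. By Lemma 2(3), the templates $\tau'=\sigma'\,w\langle x,c+a]$ and $\tau''=w\langle c+b,x']\,\sigma''$ satisfy the definition of matching. This completes the proof. □

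From the bounds on $N$ and $R$, we obtain the following.

**Theorem 2** There is a bound $k=2^{2^{O(m^2\log m)}}$ such that every language in $CLT$ (in $CLTS$) accepted by a DFA of size $m$ is in $CLT^{\le k}$ (in $CLTS^{\le k}$, respectively).

## 4 Complexity Results

### 4.1 Upper Bounds

Enumerating all languages of the width given by Theorem 2 would be too costly. We test condition (b) of Theorem 1 instead.

**Theorem 3** For a language given by a DFA, membership in $CLTS$ is in 2-NEXPTIME, and membership in $CLT$ is in 2-EXPSPACE.

**Proof**

We may assume $\emptyset\ne L\subseteq\Sigma^+$. We guess $n<m$ and compute $S$ and $T$. In this proof, "polynomial" means polynomial in the doubly exponential number $2^{|S|^n}+m$. In particular, there are polynomially many links. We next guess sets $S_i\subseteq S\setminus\{1\}$ with $S_1\cdots S_n\subseteq\alpha(L)$.

For $CLTS$, we also guess sets $C_i$ of links, which define the sets $Z_i$. We verify $\alpha(Z_i)\subseteq S_i$ in polynomial time by a graph search on $E\times S$.

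For $CLT$, we let $Z_i$ be the largest testable set with $\alpha(Z_i)\subseteq S_i$. A template with set of links $D$ is outside $Z_i$ iff some template with exactly the links $D$ has its value outside $S_i$. This can be tested in polynomial space, by guessing the latter template link by link.

It remains to search for a template in $\hat L\setminus Z_1\cdots Z_n$. We generate a saturated template from left to right, as a sequence $\beta(u_0),e_1,\beta(u_1),\ldots$. After $[e_j]$ we store $e_j$, the $\alpha$-value of the prefix generated so far, and the set of *pending pairs*. A pair $(i,D)$ is pending iff the prefix lies in $Z_1\cdots Z_{i-1}\sigma$ for some non-null $\sigma$ whose set of completed links is $D$.

The value $\beta(u_j)$ lists all ways of cutting $u_j$. Hence the next set of pending pairs is computable from the present data, $\beta(u_j)$ and $e_{j+1}$. Likewise, if the template ends with $u_j$, we can compute whether it lies in $Z_1\cdots Z_n$.

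For $CLTS$, it suffices to store those $i$ for which some pending pair $(i,D)$ has $D\subseteq C_i$. The search is then a reachability problem on $O(2^n|E||S|)$ vertices, which we solve deterministically in polynomial time.

For $CLT$, each pending $D$ consists of one initial link and the inner links of a suffix of the present prefix. The sets of inner links of suffixes are totally ordered by inclusion. Hence there are polynomially many pending pairs, and the search runs in nondeterministic polynomial space. Savitch's theorem gives the result. □

### 4.2 The Hitting Problem

The lower bounds go through an intermediate problem. A *chain* over an alphabet $\Gamma$ is a concatenation $W_1\cdots W_l$ of languages in $LTS$, given by DFAs, in which $W_1,\ldots,W_{l-1}$ are prefix codes. A *$\kappa$-union* is a union of at most $\kappa$ chains. Throughout, $\kappa$ is a constant.

An instance of the *hitting problem* consists of $\kappa$-unions $B_0,B_1,\ldots,B_r$ with $r\ge1$. We put $M=B_1\cap\cdots\cap B_r$. A *solution* is a language $X\subseteq M$ such that every string in $\Gamma^+\setminus B_0$ has a substring in $X$.

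From an instance we construct a language $L$, whose factorizations will correspond to solutions. The *routes* of the instance are the following triples, where $y$ and $z$ are two symbols:

- $(0,C,y)$ for each chain $C$ of $B_0$, and $(0,\Gamma^+,z)$;
- for $j\ge1$, $(j,C,z)$ for each chain $C$ of $B_j$, and $(j,\Gamma^+,y)$.

We give each route consecutive indices, one for each factor of its chain, so that all indices are distinct and fill an interval $\{2,\ldots,s-1\}$. Let $I_j$ consist of $s$ and the first indices of the routes $(j,\cdot,\cdot)$. Note that $I_0\cap I_1=\{s\}$.

Let $\Delta$ consist of $\Gamma$ and the new letters $\bullet,a,b,d$, $c_0,\ldots,c_r$, $p_1,\ldots,p_{s+1}$, $y_1,\ldots,y_s$, $z_1,\ldots,z_s$. Let $\#$ be a letter outside $\Delta$. We put

$$\Pi=\{p_1,\ldots,p_{s+1}\},\qquad\pi=\bullet\,p_{s+1}p_s\cdots p_1,\qquad\mathbf e=e_1\cdots e_s\quad(e\in\{y,z\}).$$

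Let $g$ be the coding with $g(\gamma)=\pi\gamma$ for $\gamma\in\Gamma$.

If the route $(j,W_1\cdots W_l,e)$ has indices $i,\ldots,i'$, we let $H_i,\ldots,H_{i'}$ be $g(W_1),\ldots,g(W_l)$, with two changes. The initial $\pi$ is deleted from the strings of $H_i$, and $e_1\cdots e_{i'}$ is appended to the strings of $H_{i'}$.

Let $G=g(\Gamma^+)\{\mathbf y,\mathbf z\}$. Let $J$ be the set of strings $w\ell$ such that $w\in\pi\Gamma\Delta^*$ is a proper prefix of a string in $G$, $\ell\in\Delta\setminus\{z_1\}$, and $w\ell$ is not a prefix of a string in $G$. Let $H_s$ be $J$ with the initial $\pi$ deleted. Finally, we define

$$\begin{aligned}
V_1&=\Pi\cup g(\Gamma^*)y_1\cup\{z_1\}\cup db^*d,\\
V_i&=\Pi\cup\{y_i,z_i\}\cup H_i\qquad(2\le i\le s),\\
V&=V_1\cdots V_s\,\Delta^+,\\
U_0&=da^*d\ \cup\ \{c_j\bullet p_{s+1}\cdots p_{i+1}\mid 0\le j\le r,\ i\in I_j\},\\
U&=c_0g(\Gamma^*)\cup\{c_1,\ldots,c_r\}\cup U_0\bullet^*,\\
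L&=U\,(a^*\#b^*\cup\Pi)\,V\ \cup\ c_0g(\Gamma^+)\mathbf y\Delta^+.
\end{aligned}$$

Intuitively, $c_0$ and $\mathbf y$ enclose the strings to be hit, while $c_j$ and $\mathbf z$ enclose a test for $B_j$. The string $\pi$ is a countdown which passes the input to the factor in charge of a route. The letters $a,b,d,\#$ will force two concatenation points.

By Lemma 1, $U$ and all $V_i$ are in $LTS$. Each $H_i$ is a prefix code whose strings begin with $\bullet$ or with a letter of $\Gamma$. Hence each $V_i$ is a prefix code.

**Lemma 3** A DFA for $L$ can be constructed in polynomial time.

**Proof**

The languages $U$ and $V_i$ have DFAs of polynomial size. So does $V$, since the $V_i$ are prefix codes, and so do $Ua^*\#b^*V$, $U\Pi$ and $c_0g(\Gamma^+)\mathbf y\Delta^+$.

A string has at most one prefix in $(c_0g(\Gamma^*)\cup\{c_1,\ldots,c_r\})\Pi$, and at most $\kappa+2$ prefixes in $U_0\bullet^*\Pi$. Therefore the subset construction for $(U\Pi)V$ follows at most $\kappa+3$ states of the DFA for $V$ at a time. It has polynomial size, and $L$ is a union of three of these languages. □

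**Lemma 4** Let $x\in\Gamma^+$ and $\omega\in\Delta^+$, and let $\pi'$ be a non-null prefix of $\pi$.

**(1)** $c_jg(x)\mathbf e\omega\in U\Pi V$ iff $x\in C$ for some route $(j,C,e)$.

**(2)** $c_jg(x)\pi'\mathbf z\omega\notin L$.

**(3)** If $c_j\pi'\mathbf z\omega\in L$, then $\pi'=\bullet\,p_{s+1}\cdots p_i$ for some $i\in I_j$.

**(4)** $c_jJ\Delta^+$ and $U_0\bullet^*\pi\Delta^+$ are contained in $U\Pi V$.

**Proof**

The strings in (2) and (3) can belong to $L$ only through $U\Pi V$. For the strings in (1)–(3), every prefix in $U\Pi$ has the form $c_j\bullet p_{s+1}\cdots p_i$ with $i\in I_j$. The letters of $\Pi$ directly after it must be read by $V_1,V_2,\ldots$, one letter each.

In (3) there are fewer than $s$ such letters, and then comes $z_1$. Among $V_1,\ldots,V_s$, only $V_1$ has a string beginning with $z_1$. So there are no such letters, which proves (3).

In (1) and (2), the factor $V_i$ starts at a letter of $\Gamma$, so it reads a string of $H_i$. We cannot have $i=s$, because the string after $c_j$ has no prefix in $J$. In (2), this is why $z_1$ was excluded in the definition of $J$. Thus $i$ is the first index of a route $(j,C,e')$.

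After each non-final factor of this route, the next letter is $\bullet$, $y_1$ or $z_1$. The next factor can therefore only read a string of its own language $H$. Consequently the string after $c_j$ has a prefix in $g(C)e'_1$. This is impossible in (2), and in (1) it gives $x\in C$ and $e=e'$. Conversely, if $x\in C$ for a route $(j,C,e)$, the same parsing succeeds, with the rest of $\mathbf e$ read letter by letter.

For the first set in (4), take $p_s$ as the letter in $\Pi$. For the second, put the initial $\bullet$ of $\pi$ into $U$ and take $p_{s+1}$. □

Let $h$ be the coding which fixes $a,b,d,\#$ and maps the other letters to distinct strings $10^i1$, $i=1,2,\ldots$. Its codewords form both a prefix code and a suffix code. The language $h(L)$ is over six letters, and by Lemma 3 a DFA for it can be constructed in polynomial time.

**Lemma 5** If the instance has a solution in $LT$ (in $LTS$), then $h(L)$ is in $CLT$ (in $CLTS$, respectively).

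**Proof**

Let $X$ be the solution, and let $Y=a^*\#b^*\cup\Pi\cup g(X)$. By Lemma 1, it suffices to prove $L=UYV$.

Consider $c_0g(w)\mathbf y\omega\in L$. If $w\in B_0$, this string is in $U\Pi V$ by Lemma 4(1). Otherwise $w=w'xw''$ with $x\in X$, and it factors as $c_0g(w')\cdot g(x)\cdot g(w'')\mathbf y\omega$. Hence $L\subseteq UYV$.

Conversely, consider $u\,g(x)\,v\,\omega$ with $u\in U$, $x\in X$, $v=v_1\cdots v_s$, $v_i\in V_i$ and $\omega\in\Delta^+$. If $u\in U_0\bullet^*$, this string is in $L$ by Lemma 4(4). So let $u=c_jg(w')$, where $w'=\lambda$ if $j\ge1$.

Suppose that $v\in g(\Gamma^*)\mathbf y$. For $j=0$ the string is in $L$ by definition, and for $j\ge1$ we use the route $(j,\Gamma^+,y)$. Suppose next that $v=\mathbf z$. For $j=0$ we use the route $(0,\Gamma^+,z)$, and for $j\ge1$ we use $x\in M\subseteq B_j$.

In the remaining case, there is a least $i$ such that $g(w'x)v_1\cdots v_i$ is not a prefix of a string in $G$. By the form of $V_i$, the failure occurs at the first letter of $v_i$, and this letter is not $z_1$. So the string is in $c_jJ\Delta^+$, which is contained in $L$. □

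**Lemma 6** If $h(L)$ is a concatenation of languages of (strict) width $k$, then the instance has a solution of (strict) width $k$.

**Proof**

No string of $h(L)$ contains $\#$ twice. Hence exactly one factor $\tilde Y$ has strings containing $\#$. Write $h(L)=\tilde U\tilde Y\tilde V$, where $\tilde U$ and $\tilde V$ are the possibly empty products of the other factors. By factoring $h(c_j\#\mathbf z\bullet)$, we see that $\tilde U$ contains a prefix $u_j$ of $h(c_j)$ for each $j$, and that $\tilde V$ contains a suffix $v_0$ of $h(\mathbf z\bullet)$.

Now factor $h(c_0\#b^kdb^kd\,z_2\cdots z_s\bullet)$ as $u\eta v$ according to $\tilde U\tilde Y\tilde V$. If $\eta$ contained $\#b^kdb^k$, we could insert another $db^k$ without changing $F_k(\eta)$. This would give a string of $h(L)$ containing $\#b^kdb^kdb$, which is impossible because no string of $V_2$ begins with $b$. If $\eta$ ended with $\#b^kdb^i$, $i<k$, then in $u\eta v_0$ the letter $\#$ would be followed by $b^kd$ and by no further $d$. This is also impossible. So $\eta$ ends with $\#b^i$ for some $i$, and $u\eta\tilde V\subseteq h(L)$ gives $\tilde V\subseteq h(b^*V)$.

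Every string of $Ua^*$ contains $d$ either twice or not at all. Hence the same argument, applied to $h(da^kda^k\#\mathbf z\bullet)$ and $u_0$, gives $\tilde U\subseteq h(Ua^*)$.

Strings of $U$ are non-null, and strings of $V$ have length at least $s+1$. Since the codewords form a prefix and suffix code, it follows that $u_j=h(c_j)$ and $v_0=h(\mathbf z\bullet)$. For the same reason, $u_0\tilde Yv_0\subseteq h(L)$ shows that $\tilde Y$ lies in the image of $h$. Applying $h^{-1}$, we obtain

$$L=U'YV',\qquad\{c_0,\ldots,c_r\}\subseteq U'\subseteq Ua^*,\qquad\mathbf z\bullet\in V'\subseteq b^*V.$$

By Lemma 1(2), the language $X=g^{-1}(Y)$ has (strict) width $k$. If $x\in X$, then $c_jg(x)\mathbf z\bullet\in L$ for all $j\ge1$. So $X\subseteq M$ by Lemma 4(1).

Let $w\in\Gamma^+\setminus B_0$. By Lemma 4(1), the string $c_0g(w)\mathbf y\bullet$ is in $L\setminus U\Pi V$. Factor it as $u\eta v$ according to $U'YV'$. It contains neither $a$ nor $b$, so $u\in U$ and $v\in V$.

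Suppose that $u\in U_0\bullet^*$. Then $\eta$ begins with a letter of $\Pi$. The string $c_1\eta v$ is in $L$, and its only prefix in $U$ is $c_1$. Hence $\eta v\in\Pi V$ and $u\eta v\in U\Pi V$, a contradiction.

Therefore $u\in c_0g(\Gamma^*)$. Since $|v|\ge s+1$, we have $\eta=g(x)\pi'$, where $x$ is a possibly null substring of $w$ and $\pi'$ is a prefix of $\pi$. Suppose that $\pi'\ne\lambda$. Both $c_0\eta\,\mathbf z\bullet$ and $c_1\eta\,\mathbf z\bullet$ are in $L$. By Lemma 4(2) and (3), $x=\lambda$ and $\pi'=\bullet\,p_{s+1}p_s$. Then $v$ must be parsed through $H_s$, so $\eta v$ has a prefix in $J$. This contradicts $\eta v\in G\bullet$.

Thus $\pi'=\lambda$, and $x$ is a substring of $w$ lying in $X$. □

### 4.3 Runs with Large Counters

We next express computations by forbidden substrings. The use of indexed digits for this purpose is classical (cf. [Für80]).

Let $n\ge1$ and $P=2^{2^n}$. An *index* is a string $x_1\cdots x_n$ with $x_j\in\{0_j,1_j\}$, and a *digit* is a letter in $\{0,1\}^2$. Let $A$ be the set of all these letters. For $v\in\mathbb Z_P^2$, the *record* $\bar v$ lists the $2^n$ indices in increasing order, each followed by one digit. The digits spell the two coordinates of $v$ in binary, most significant bits first.

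A *counter automaton* has a set $Q$ of states, disjoint sets of initial and final states, a *step* $\mathrm{st}(q)\in\{0,1\}^2$ for each state, and two relations $\to_0$ and $\to_1$ on $Q$. We write $q\to q'$ when both relations hold. Steps are zero unless stated otherwise. A *run* is a string $q_0\bar v_1q_1\cdots\bar v_lq_l$ over $\Gamma=Q\cup A$ such that

- $q_0$ is initial and $q_l$ is final;
- $v_{i+1}=v_i+\mathrm{st}(q_i)$ for $0<i<l$;
- $q_{i-1}\to_0q_i$ if $v_i=(0,0)$, and $q_{i-1}\to_1q_i$ otherwise.

Splicing two runs at a common substring $\bar vq\bar v'$ gives a run.

We call a language *admissible* iff it can be written, in polynomial time, as an intersection of $\kappa$-unions for a constant $\kappa$. By distributivity, the union of a fixed number of admissible languages is admissible.

**Lemma 7** Given a counter automaton and $n$ in unary, there are an admissible language $\Phi$ and a finite set $\Phi_0\subseteq\Phi$ with the following properties. No run has a substring in $\Phi$. Every other string which begins with an initial state and ends with a final state has a substring in $\Phi_0$.

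**Proof**

Below, $I$ is an index, $\delta,\delta'$ are digits, $q,q'\in Q$, and $u,u'\in A^*$. Let $\Phi_1$ consist of the following strings:

- all two-letter strings which do not occur in $(Q\,(\text{index}\cdot\text{digit})^+)^+Q$;
- $qI$, where $I$ is not the first index;
- $I\delta\ell$ with $\ell\in\Gamma$, where exactly one of "$I$ is the last index" and "$\ell\in Q$" holds;
- $x_j\cdots x_n\delta x'_1\cdots x'_j$, where the rule "$x'_j\ne x_j$ iff $x_{j+1},\ldots,x_n$ are all ones" fails.

This is a finite language with a DFA of polynomial size, hence a chain. If a string begins and ends with states and avoids $\Phi_1$, then it alternates between states and records.

Let $\Phi_2$ consist of the strings $I\delta\,u\,q\,u'I\delta'$ for which, in some coordinate, the following rule fails: $\delta'$ differs from $\delta$ iff $\mathrm{st}(q)$ and all digits of $u$ are 1. It is the intersection of $n$ languages, the $j$-th of which only requires the two indices to agree in bit $j$.

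In the $j$-th language, fix this bit, the coordinate, $\delta$, $\delta'$, the step, and whether all digits of $u$ are 1 in that coordinate. There are constantly many cases, and each is a chain

$$(\mathcal I\delta A_1^*Q')\,(A^*\mathcal I\delta')\qquad\text{or}\qquad(\mathcal I\delta A_1^*(A\setminus A_1))\,(A^*Q')\,(A^*\mathcal I\delta').$$

Here $\mathcal I$ is the set of indices with the fixed bit, $Q'$ is the set of states with the fixed step, and $A_1$ is $A$ without the digits having 0 in the coordinate. So $\Phi_2$ is admissible.

Let $K_0\subseteq A^*$ be the set of strings all of whose digits are $(0,0)$, and let $K_1=A^*\setminus K_0$. Let $\Phi_3$ consist of the strings $quq'$ such that, for some $i$, $u\in K_i$ and $q\to_iq'$ fails. For each $i$, these strings form the language

$$QK_iQ\ \cap\bigcap_{q\to_iq'}\big((Q\setminus\{q\})K_iQ\ \cup\ QK_i(Q\setminus\{q'\})\big).$$

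Every product here is a chain; for $K_1$ we cut after the first non-zero digit. So $\Phi_3$ is admissible.

In an alternating string of states and records, $\Phi_2$ detects exactly the wrong steps and $\Phi_3$ exactly the wrong transitions. We put $\Phi=\Phi_1\cup\Phi_2\cup\Phi_3$, and let $\Phi_0$ be the set of its strings of length at most $2|\bar v|+2$. □

We will also use a simple observation. Suppose that a language in $\Gamma^+$ has a DFA with a constant number of states, whose only cycles are self-loops. Then it is a $\kappa$-union for a constant $\kappa$, as we see by cutting each accepting path after every change of state.

### 4.4 Lower Bounds

**Theorem 4** For every $n$, there is a DFA of size $n^{O(1)}$ over six letters whose language is in $CLTS$, but is not in $CLT^{\le k}$ for any $k\le2^{2^n}-2$.

**Proof**

Take the states $[$ (initial), $]$ (final), $\diamond$ and $+$, where $+$ has step $(1,0)$. The transitions are

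$$[\ \to_0+,\qquad\diamond\to_0+,\qquad+\to_1+,\qquad+\to_0\diamond,\qquad+\to_0\ ].$$

The runs are the strings in $[\,w(\diamond w)^*]$, where $w$ is the unique string counting from $(0,0)$ once around to $(0,0)$. Note that $|w|>P$. Let $K=[\,(A\cup\{+\})^*\diamond(A\cup\{+\})^*]$, and consider the instance with $B_0=\Gamma^+\setminus K$ and $M=\Phi\cup K$.

The finite set $\Phi_0\cup\{[w\diamond w]\}$ is a solution. On the other hand, every solution contains $[w\diamond w]$, because no proper substring of this run is in $M$. A solution of width $P$ would then contain $[w\diamond w\diamond w]$, which is not in $M$. Lemmas 5 and 6 give the result. □

The remaining reductions start from tiling problems. A *tile system* is a finite set $D$ with a horizontal and a vertical compatibility relation. We use two standard consequences of the encoding of Turing machines by tiles.

**(T1)** For some fixed tile system, the following is 2-NEXPTIME-hard. Given tiles $t_0,\ldots,t_{n-1}$, is there a tiling of the torus $\mathbb Z_P^2$ with $t_i$ at $(i,0)$ for each $i<n$? ([BGG97], Theorem 6.1.2.)

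**(T2)** The following is 2-EXPSPACE-hard. Given a tile system, two tiles and $n$ in unary, is there a tiling of a rectangle of width $P$ and some height, whose first and last cells carry the two given tiles? (cf. [vEB97].)

In both reductions, some states are opening or closing *brackets*, and some are *labels*. A *loop* at $v$ with label $\ell$ and length $j\ge1$ consists of an opening bracket, the *body* $\bar v(\ell\bar v)^j$, and a closing bracket.

**Theorem 5** Deciding whether a DFA accepts a language in $CLTS$ is 2-NEXPTIME-complete, even over six letters.

**Proof**

By Theorem 3 and Lemmas 3, 5 and 6, it suffices to reduce (T1) to the existence of a solution in $LTS$.

A *clause type* is a list $\gamma=((o_1,t^\gamma_1),\ldots,(o_l,t^\gamma_l))$ of offsets and tiles. Its *clause at $v$* says that, for some $i$, the cell $v+o_i$ carries $t^\gamma_i$. Writing $0$ for $(0,0)$, we use the following constantly many types:

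- the list of all $(0,t)$ with $t\in D$;
- for each $t\in D$ and $o\in\{(1,0),(0,1)\}$, the list of all $(0,t')$ with $t'\ne t$, followed by all $(o,t')$ such that $t'$ may follow $t$ in direction $o$;
- for each $t\in D$, the *unit type* $((0,t))$.

The *required* clauses are those of the first two kinds at every $v$, and the unit clause of $t_i$ at $(i,0)$ for each $i<n$. A partial assignment of tiles to cells satisfies all required clauses iff it is a tiling as in (T1).

The automaton has one label $\star$, brackets $[_{\gamma,i}$ and $]_{\gamma,i}$, and states $\iota_0,\ldots,\iota_{n-1}$. The *tile* of $[_{\gamma,i}$ and of $]_{\gamma,i}$ is $t_i^\gamma$. The transitions are

$$[_{\gamma,i}\to\star,\qquad\star\to\star,\qquad\star\to\ ]_{\gamma,i},\qquad]_{\gamma,i}\to[_{\gamma,i+1},\qquad\iota_i\to\iota_{i+1},$$

together with $\iota_i\to[_{\gamma,1}$ for the unit type $\gamma$ of $t_i$. As an exception, the transitions leaving $\iota_0$ belong only to $\to_0$. The step of $[_{\gamma,i+1}$ is $o_{i+1}-o_i$, and that of $\iota_{i+1}$ is $(1,0)$. The initial states are $\iota_0$ and the brackets $[_{\gamma,1}$ of the first two kinds of types. The last closing bracket of each type is final.

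Let $K$ be the set of strings which begin with an initial state, end with a bracket, and whose brackets, in order, are $[_{\gamma,1}\,]_{\gamma,1}\cdots[_{\gamma,l}\,]_{\gamma,l}$ for some type $\gamma$ of length $l$. By the observation above, $B_0=\Gamma^+\setminus K$ is a $\kappa$-union. The runs in $K$ spell exactly the required clauses, with one loop of arbitrary length at each cell $v+o_i$.

Let $M_1$ consist of the strings formed by an opening bracket, a string over $A\cup\{\star\}$, and a closing bracket with the same tile. This is a union of $|D|$ chains. We put $M=\Phi\cup M_1$.

Suppose that a tiling $f$ exists. Let $X_1$ be the set of loops, at any $v$, both of whose brackets have the tile $f(v)$. A sufficiently long substring of a loop determines $v$, so $X_1\in LTS$ by splicing. A string of $K$ which is not a run has a substring in $\Phi_0$. A run in $K$ spells a satisfied clause, so it has a substring in $X_1$. Thus $\Phi_0\cup X_1$ is a solution in $LTS$.

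Conversely, let $X$ be a solution of strict width $k$. Assign $t$ to $v$ iff $X$ contains a loop of length $k$ at $v$ both of whose brackets have the tile $t$, and which occurs in a run. Suppose that $t$ and $t'$ are both assigned to $v$. Splicing the two loops gives a string of $X$ which opens with the tile $t$ and closes with the tile $t'$. It occurs in a run, so it is not in $\Phi$. Hence it is in $M_1$, and $t=t'$.

Now take a required clause, and its run with all loops of length $k$. This run has a substring in $X$. The substring is not in $\Phi$, so it is one of the loops. Hence the partial assignment satisfies the clause, and a tiling exists. □

**Theorem 6** Deciding whether a DFA accepts a language in $CLT$ is 2-EXPSPACE-complete, even over six letters.

**Proof**

The class 2-EXPSPACE is closed under complement. So, as before, it suffices to construct an instance which has a solution in $LT$ iff the given input of (T2) has *no* tiling.

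We write an array of tiles row by row. For $p=0,\ldots,P-1$, row $i$ has a *copy loop* at $(p,0)$ with a label $t'_{i,p}\in D$, followed by an *entry loop* at $(p,0)$ with a label $t_{i,p}\in D$. The row closes with an *end loop* at $(0,0)$ with the label $\star$. We require that

- consecutive entries of a row are horizontally compatible;
- for $i\ge1$, the pair $(t'_{i,p},t_{i,p})$ is vertically compatible;
- the first and last entries of the array are the given tiles.

A tiling exists iff there is such an array with $t'_{i+1,p}=t_{i,p}$ for all consecutive rows and all $p$.

These arrays are generated by a finite control of polynomial size. Its state $f$ holds the kind and label of the current loop, the parity of the row, whether the row is the first, and the most recent copy and entry. The counter automaton has the labels $D\cup\{\star\}$, an initial state which tests for zero, and brackets $[_f$ and $]_f$. For the label $\ell$ of $f$, it has the transitions $[_f\to\ell$, $\ell\to\ell$ and $\ell\to\ ]_f$. The transitions into opening brackets implement the control. Closing brackets of entries have step $(1,0)$, and a zero test after them detects the end of a row. The final states are the closing brackets of end loops whose most recent entry is the given last tile.

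Call a run *matched* iff the two brackets of every loop have the same subscript. The matched runs spell exactly the arrays above, with loops of arbitrary lengths.

Let $\Lambda=A\cup D\cup\{\star\}$. Let $O_c$ be the set of opening brackets of entries in rows of parity $c$, and let $C$ be the set of closing brackets of entries. Let $E_c$ be the set of closing brackets of end loops in rows of parity $c$. We define

$$M_1=\bigcup_{f\ne f'}[_f\,\Lambda^*\,]_{f'},\qquad M_2=\bigcup_{c\in\{0,1\}}(O_c\Lambda^*C)\,(\Gamma^*E_{1-c}),\qquad M=\Phi\cup M_1\cup M_2.$$

The language $M_1$ is in $LT$, and it is admissible by the argument used for $\Phi_3$. The language $M_2$ is a 2-union. Let $B_0$ be the 2-union of the strings which do not begin with an initial state or do not end with a final state.

Suppose that no tiling exists. Put $k=2|\bar v|+3$, and let $X_2$ be the largest subset of $M_2$ of width $k$. We claim that $\Phi_0\cup M_1\cup X_2$, which is in $LT$, is a solution. Strings outside $B_0$ other than matched runs have a substring in $\Phi_0\cup M_1$.

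In a matched run, $t'_{i+1,p}\ne t_{i,p}$ for some $i$ and $p$. Put $t=t_{i,p}$ and $v=(p,0)$. Let $x$ be the substring from the beginning of the entry $(i,p)$ to the end of row $i+1$, and let $c$ be the parity of $i$. Then $x$ has the following properties:

- it begins with a letter of $O_c$ followed by $\bar v\,t\,\bar v$;
- every occurrence of $t\bar v$ is followed by $t\bar v$ or by a letter of $C$;
- it ends with a letter of $E_{1-c}$.

The second holds because the only copy loop at $v$ in $x$ has a label other than $t$. These properties depend only on $F_k(x)$, and together they imply membership in $M_2$. Hence $x\in X_2$, which proves the claim.

Conversely, suppose that a tiling exists and that $X$ is a solution of some width $k$. Take the matched run of the tiling, with correct copies and all loops of length $k$. It has a substring $x\in X$, which can only lie in $M_2$. So $x$ starts at some entry $(i,p)$ and extends at least to the end of row $i+1$.

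The entry $(i,p)$ and the copy $(i+1,p)$ have the same body $u$. The end loops of rows $i$ and $i+1$ have the same body $u'$. We exchange two segments, as in the transposition of [Ukk92]:

$$x=x_0\,u\,x_1\,u'\,x_2\,u\,x_3\,u'\,x_4,\qquad x'=x_0\,u\,x_3\,u'\,x_2\,u\,x_1\,u'\,x_4.$$

Since $|u|,|u'|\ge k$, we have $F_k(x')=F_k(x)$, and so $x'\in X$. By splicing, $x'$ occurs in a run, so $x'\notin\Phi$. It has more than two brackets, so $x'\notin M_1$. Its first closing bracket is that of a copy, so $x'\notin M_2$. This contradicts $X\subseteq M$, and completes the proof. □

## 5 Concluding Remarks

We have shown that the classes $CLTS$ and $CLT$ of [KY94] are decidable, and that their membership problems are complete for 2-NEXPTIME and 2-EXPSPACE, respectively. By the hierarchy theorems, the first problem is not in NEXPTIME and the second is not in EXPSPACE. In contrast, both $LT$ and the closure of $CLT$ under finite union are decidable in polynomial time.

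The learnability results of [KY94] require a window length to be fixed in advance. Theorem 2 gives a length which suffices for every target in $CLT$ or $CLTS$ with a DFA of a given size. Theorem 4 shows that no singly exponential length has this property.

Our reductions use six letters and an unbounded number of factors. The exact complexity for a binary alphabet, and for a fixed number of factors, is left open. So is membership in the locally parsable subclass $PCLTS$ of [KY94], since the proof of Theorem 1 moves concatenation points and need not preserve a parse set.
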